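# Conditional Composition: Sharp Basic and Advanced Composition Theorems for Correlated Attributes in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the attributes of a record are perturbed separately under local differential privacy (LDP), every report can leak information about every attribute. Recent work estimates the total leakage by adding pairwise leakages. That rule is false, and we determine what replaces it. We measure pairwise leakages conditionally on the attributes an adversary may already know. First, if their linearized sum is at most $\Lambda<1$, the correlation-induced leakage is at most $\ln\frac{1}{1-\Lambda}$. This bound is exact. For $n$ attributes, the worst case becomes $\Theta(\log n)$ at $\Lambda=1$ and $\Theta(n)$ above it. Second, advanced composition holds with pairwise leakages in place of privacy budgets. In the high-privacy regime they add in squares, with the classical leading constant, under a side condition that cannot be dropped. Both theorems cover arbitrary joint distributions. Neither bound depends on the number of attributes, the alphabet sizes, or the smallest probability. As applications, we obtain the largest safe common budget and the minimax noise level for priors of bounded total influence.

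## I. Introduction

A record collected in a survey usually has many attributes. Under LDP [3], a standard design perturbs each attribute $X_j$ with its own budget $\varepsilon_j$. Since attributes are dependent, the total privacy leakage (TPL) about $X_k$ can exceed $\varepsilon_k$. The contribution of the other reports is the correlation-induced privacy leakage (CPL).

Jayawardana et al. compute the worst-case CPL $L_{X_j\to X_k}$ between two attributes [2] and bound it using three parameters, the Dependency Triad [1]. To pass from pairs to records, both papers use the rule

$$\mathrm{TPL}_k\le \varepsilon_k+\sum_{j\ne k}L_{X_j\to X_k}\tag{1}$$

([1, Eq. (3)] and [2, Eq. (6)]). They justify it by sequential composition. That argument needs the reports to be independent given $X_k$, which they generally are not. The established general bounds in Table I either grow with $n$ or require weak dependence.

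**Table I. Bounds on the TPL with a common budget $\varepsilon$ and failure probability $\eta$.**

| Result | Assumption on the prior | Bound |
|---|---|---|
| Basic composition | None | $n\varepsilon$ |
| Advanced composition [4], [5] | None | about $\varepsilon\sqrt{2n\ln(1/\eta)}$ |
| Ghosh and Kleinberg [6] | Multiplicative Dobrushin row sums at most $1-\gamma$ | $2\varepsilon/\gamma$ |
| Aliakbarpour et al. [7] | $X_k$ moves the rest of the record by at most $q$ in total variation | $\varepsilon+\ln(1+q(e^{(n-1)\varepsilon}-1))$ |
| Theorem IV.1 | Conditional pairwise sum $\Lambda<1$ | $\varepsilon+\ln\frac1{1-\Lambda}$ |
| Theorem IV.3 | Conditional sum of squares $\rho_2$, with $\rho_1$ small | about $\sqrt{2\rho_2\ln(4/\eta)}$ |

**Problem Statement -** Two questions decide whether pairwise analysis can protect whole records.

- **P1 -** When do pairwise leakages bound the total leakage, and what is the best bound?
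- **P2 -** If a small failure probability is allowed, do they add in squares, as privacy budgets do?

**Motivation Example -** Consider 101 rare binary flags driven by one hidden propensity. Each is reported by randomized response with $\varepsilon=\ln2$. Section III gives such a prior for which (1) certifies a TPL below $2.7$, while the true TPL exceeds $9$.

**Proposed Solution -** We bound each pairwise table in every subpopulation obtained by fixing other attributes. The family of these subpopulations is closed under further conditioning. We raise the signal in all reports gradually and follow the subpopulation that currently leaks most. Further conditioning cannot increase its leakage, and this fact controls the interactions of all orders.

**Our Contributions -**

- We answer P1 with an exact composition formula and a sharp threshold (Theorems IV.1 and IV.2).
- We answer P2 with an advanced composition theorem whose leading constant is optimal (Theorem IV.3). It also covers Gaussian noise.
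- We show that the better of calibrated randomized response and random sampling is minimax optimal, up to a constant, for unbiased collection of binary attributes (Theorem VI.3).

**Paper Structure -** Section II gives definitions, and Section III shows how (1) fails. Section IV states the composition theorems. Section V derives budgets, and Section VI examines tightness. Sections VII and VIII discuss related work and conclude. Complete proofs are in the appendices.

## II. Preliminaries

### A. Local Differential Privacy

**Definition II.1.** A mechanism $Q$ is $\varepsilon$-LDP if $Q(y|a)\le e^{\varepsilon}Q(y|a')$ for all outputs $y$ and inputs $a,a'$.

Let $X=(X_1,\dots,X_n)$ have any distribution on a product of finite alphabets. Given $X$, the reports $Y_j\sim Q_j(\cdot|X_j)$ are independent, and $Q_j$ is $\varepsilon_j$-LDP. Put $t_j=e^{\varepsilon_j}-1$. We write the proofs for finite output alphabets. For general outputs, sums become integrals of densities.

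### B. Privacy Leakages in Correlated Attributes

**Definition II.2.** A *context* is an assignment of values to some attributes that has positive probability. A *secret pair at $k$* is an ordered pair $\omega=(\tau,\tau')$ of contexts that fix the same attributes and differ exactly at $X_k$. Let $\Omega_k$ be the set of these pairs, and let $\Omega=\bigcup_k\Omega_k$.

Let $P,P'$ be the laws of $Y$ given $\tau,\tau'$. Define

$$\ell_\omega(y)=\ln\frac{P(y)}{P'(y)},\qquad \mathrm{TPL}_k=\max_{\omega\in\Omega_k,\;y}\ell_\omega(y).$$

Define $\mathrm{CPL}_k$ in the same way, with $Y_k$ withheld. Contexts that fix only $X_k$ give the definitions of [1]. Larger contexts model an adversary who knows other attributes, as in [8], [9].

The collection is *$(z,\eta)$-private* if $P(A)\le e^zP'(A)+\eta$ for every secret pair and every event $A$. It suffices that $P(\ell_\omega>z)\le\eta$ for every $\omega$.

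### C. CPL Between Two Attributes

Let $p_j,p'_j$ be the laws of $X_j$ given $\tau,\tau'$. Their total variation distance and Le Cam divergence are

$$\phi_j(\omega)=\frac12\sum_a|p_j(a)-p'_j(a)|,\qquad \chi_j(\omega)=\frac12\sum_a\frac{(p_j(a)-p_j'(a))^2}{p_j(a)+p_j'(a)}.$$

Letters with $p_j(a)=p_j'(a)=0$ are omitted. We have $\phi_j^2\le\chi_j\le\phi_j$, and $\phi_k=\chi_k=1$ on $\Omega_k$.

The worst-case pairwise CPL of [1], [2] for these two laws is

$$L_j(\omega)=\max_A\ln\frac{1+t_jp_j(A)}{1+t_jp_j'(A)}.$$

The inequalities $1-1/x\le\ln x\le x-1$ give

$$e^{-\varepsilon_j}t_j\phi_j\le L_j\le t_j\phi_j.\tag{2}$$

So $L_j$, $t_j\phi_j$ and $\varepsilon_j\phi_j$ agree within a factor $e^{\varepsilon_j}$.

The Dependency Triad $(\alpha,\beta,\delta)$ of a table controls both quantities. Its parameter $\beta$ is computed from an upper bound on $\phi_j$. Separating the letters at which one law vanishes gives $\chi_j\le\phi_j\tanh(\alpha/2)+\delta$.

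We use two closure properties of a secret pair $(\tau,\tau')\in\Omega_k$.

- **(S1)** If $p_j(a)p_j'(a)>0$, adding $X_j=a$ to both contexts gives a pair in $\Omega_k$.
- **(S2)** If $a\neq a'$ and $p_j(a)p_j(a')>0$, the extensions of $\tau$ by $X_j=a$ and by $X_j=a'$ form a pair in $\Omega_j$.

## III. Motivation

### A. Unconditional Tables Miss Leakage

The first obstacle is the familiar parity example. Let three signs be uniform subject to $X_1X_2X_3=1$. Every unconditional pairwise CPL is zero. Yet randomized response has TPL at least $\varepsilon+\ln\cosh\varepsilon$, even without side information. So (1) is false.

### B. Conditioning Does Not Repair the Sum

Draw $W\sim\mathrm{Beta}(\kappa_1,\kappa_0)$. Given $W$, let $n=N+1$ attributes be independent $\mathrm{Bernoulli}(W)$ variables. This is the Pólya urn. If a secret pair fixes $r\ge1$ attributes, every free attribute satisfies

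$$\phi_j=\frac1{\kappa_0+\kappa_1+r}\le\frac1{\kappa_0+1}.\tag{3}$$

Apply randomized response with $t=e^\varepsilon-1$, and suppose $Y_2=\dots=Y_n=1$. The likelihood ratio for $X_1=1$ against $X_1=0$ is

$$\frac{\mathbb E[(1+tW)^N\mid X_1=1]}{\mathbb E[(1+tW)^N\mid X_1=0]}\;\xrightarrow{\;\kappa_1\downarrow0\;}\;\sum_{r=0}^N\prod_{i=0}^{r-1}\frac{(N-i)t}{\kappa_0+1+i}.\tag{4}$$

Indeed, the two laws of $W$ tend to $\mathrm{Beta}(1,\kappa_0)$ and the point mass at zero. The former has $r$-th moment $r!/\prod_{i=1}^r(\kappa_0+i)$.

Take $N=100$, $t=1$ and $\kappa_0=49$. By (2) and (3), the pairwise CPLs sum to at most $2$ in every context. The logarithm of the term $r=25$ in (4) is at least

$$\int_0^{25}\ln\frac{100-x}{50+x}\,dx=100\ln\tfrac43+50\ln\tfrac23>8.4.$$

Adding the direct leakage $\ln2$ gives the example of Section I.

### C. Our Approach

The chain rule would require pairwise leakages conditioned on *noisy* reports. These can be much larger than the leakages conditioned on exact values. The theorems below control this gap.

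## IV. Methodology

### A. Basic Composition

Define

$$\Lambda_k=\max_{\omega\in\Omega_k}\sum_{j\ne k}t_j\phi_j(\omega),\qquad\Lambda=\max_k\Lambda_k.$$

The maximum is outside the sum, so dependencies that occur in different contexts are not added.

**Theorem IV.1.** *For every prior and all mechanisms, if $\Lambda<1$, then*

$$\mathrm{CPL}_k\le\frac{\Lambda_k}{\Lambda}\ln\frac1{1-\Lambda},\qquad \mathrm{TPL}_k\le\varepsilon_k+\frac{\Lambda_k}{\Lambda}\ln\frac1{1-\Lambda}.$$

*The CPL bound is read as zero when $\Lambda=0$.*

*Proof sketch.* Scale the signal in every report by $s\in[0,1]$, and let $m(s)$ be the largest CPL. At a maximizing pair, (S1) shows that the common part of $p_j$ and $p_j'$ cannot increase the leakage. By (S2), the remaining mass $\phi_j$ contributes at most $t_j\phi_je^{m}$. Hence $m'\le\Lambda e^m$. Appendix A has the full proof.

**Theorem IV.2.** *Fix $\varepsilon,\Lambda_0>0$. Let $\mathcal W_n$ be the supremum of $\mathrm{CPL}_1$ over all priors on $n$ attributes and all $\varepsilon$-LDP mechanisms with $\Lambda\le\Lambda_0$. As $n\to\infty$,*

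$$\mathcal W_n=\begin{cases}\ln\frac1{1-\Lambda_0}-o(1),&\Lambda_0<1,\\ \Theta(\log n),&\Lambda_0=1,\\ \Theta(n),&\Lambda_0>1.\end{cases}$$

*The lower bounds hold for binary attributes, randomized response, and an adversary without side information.*

The proof is in Appendix B.

### B. Advanced Composition

Define

$$\rho_2=\max_{\omega\in\Omega}\sum_{j=1}^n\varepsilon_j^2\phi_j(\omega)^2,\qquad \rho_\chi=\max_{\omega\in\Omega}\sum_{j=1}^n\varepsilon_j^2\chi_j(\omega),\qquad \rho_1=\max_{\omega\in\Omega}\sum_{j=1}^n\varepsilon_j^2\phi_j(\omega).$$

These sums include the direct term $j=k$, and $\rho_2\le\rho_\chi\le\rho_1$. By (2), for small budgets $\rho_2$ corresponds to $\sum_jL_j^2$, and $\rho_1$ to $\sum_j\varepsilon_jL_j$.

**Theorem IV.3.** *There is an absolute constant $K$ such that the following bounds hold for every prior, all mechanisms and every secret pair.*

*(a) For every $z>0$,*

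$$P(\ell_\omega>z)\le4\exp\left(-\frac{z^2}{2\rho_2}\Big(1-K\rho_1^{1/3}-K\sqrt z\Big)\right).$$

*(b) For every $0<z\le1$,*

$$P(\ell_\omega>z)\le4\exp\left(-\frac{z^2}{K\rho_\chi}\right).$$

*Both bounds also hold for Gaussian reports $Y_j=h_j(X_j)+\mathcal N(0,I)$, where $\|h_j(a)-h_j(a')\|_2\le\varepsilon_j$ for all $a,a'$.*

*Proof sketch.* We track the expectation of a convex function of the adversary's posterior, maximized over secret pairs and prior odds. Its growth from report $j$ has two sources. The difference between $p_j$ and $p_j'$ gives the main term $\varepsilon_j^2\phi_j^2$. The second source is that knowing $X_j$ changes the meaning of the other reports. This effect is bounded by a Jensen gap, which is small at a maximizer by (S1). We truncate the convex function so that the same maximum also pays for rare events. This avoids a union bound over attributes. Appendix C has the full proof.

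Part (a) gives $(z,\eta)$-privacy with

$$z=(1+o(1))\sqrt{2\rho_2\ln(4/\eta)}.\tag{5}$$

The error term tends to zero, uniformly over priors and mechanisms, as $\rho_1\to0$ and $\rho_2\ln(4/\eta)\to0$.

If all attributes are copies of one another, then $\rho_1=\rho_2=\sum_j\varepsilon_j^2$. In that case (5) is the high-privacy form of classical advanced composition [4], [5]. Part (b) needs no condition on $\rho_1$.

## V. Total Influence and Privacy Budget Calibration

### A. Definition of Total Influence

**Definition V.1.** The total influence and the squared influence of a prior are

$$C_1=\max_{\omega\in\Omega}\sum_{j=1}^n\phi_j(\omega),\qquad C_2=\max_{\omega\in\Omega}\sum_{j=1}^n\phi_j(\omega)^2.$$

Total influence comes from the sampling literature [13]–[15]. It is known to be bounded independently of $n$ for many models, including the hard-core model strictly inside its uniqueness regime [14]. If the prior is uncertain, any upper bound valid on the whole uncertainty set may be used below.

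### B. Calibrating the Budget

**Corollary V.2.** *Let $C\ge1$ and $\overline\varepsilon>0$. The largest common budget that guarantees $\mathrm{TPL}_k\le\overline\varepsilon$ for all $n$, all $k$, all mechanisms and all priors with $C_1\le C$ is*

$$\varepsilon=\ln\left(1+\frac{e^{\overline\varepsilon}-1}{1+(C-1)e^{\overline\varepsilon}}\right).\tag{6}$$

*Proof.* We have $\Lambda\le(C-1)t$, and (6) solves $\varepsilon-\ln(1-(C-1)t)=\overline\varepsilon$. Theorem IV.1 shows that this budget is safe. For $C>1$, the urns of Appendix B with $\Lambda_0=(C-1)t$ have $C_1\le C$. Their all-ones report rules out every larger budget. For $C=1$, a single attribute does so. ∎

For $(\overline\varepsilon,\eta)$-privacy, (5) permits

$$\varepsilon=(1-o(1))\frac{\overline\varepsilon}{\sqrt{2C_2\ln(4/\eta)}}$$

as $\overline\varepsilon\to0$ and $C_1\varepsilon^2\to0$. If $C_1$ is used in place of $C_2$, the second condition follows from the first. Total influence therefore replaces the number of attributes in both classical composition theorems.

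## VI. Evaluation

Our evaluation is analytical.

### A. Tightness for Every Prior

**Proposition VI.1.** *Fix a prior, a secret pair and budgets $\varepsilon_j$. There are $s\varepsilon_j$-LDP mechanisms with outputs in $\{\pm1\}$ such that, as $s\to0$, the reports become independent and uniform, and*

$$\ell_\omega(y)=s\sum_j\varepsilon_j\phi_j(\omega)y_j+O(s^2).$$

*Proof.* Let $h_j(a)=1$ if $p_j(a)>p_j'(a)$, and $h_j(a)=-1$ otherwise. Take $Q_j(y|a)=\frac12(1+yh_j(a)\tanh(s\varepsilon_j/2))$. Expand to first order, using $\sum_ah_j(a)(p_j(a)-p_j'(a))=2\phi_j$. ∎

For every prior, then, the conditional sum and sum of squares are the exact leading coefficients of the worst-case loss and of its variance under these mechanisms.

The constant $2$ in Theorem IV.3(a) is also optimal. For $n$ copies of one bit, randomized response with $\varepsilon=\sqrt{\rho/n}$ has $\rho_1=\rho_2=\rho$, and its loss converges to $\mathcal N(\rho/2,\rho)$. Take $z=x\sqrt\rho$ with $x$ large, and let $\rho\to0$.

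### B. The Side Condition Cannot Be Dropped

**Proposition VI.2.** *There is a sequence of priors, with alphabets of size at most four, and mechanisms such that $\rho_2\to0$ and the following holds. For every fixed $z>0$, the collection is eventually not $(z,e^{-z}/8)$-private.*

The proof is in Appendix D.

### C. Comparison with Random Sampling

The experiments in [1] compare calibrated budgets with reporting a random subset of attributes. We can make this comparison against all mechanisms, including those that perturb the whole record jointly.

Let $X\in\{\pm1\}^n$, and let the output $\hat X$ satisfy $\mathbb E[\hat X\mid X]=X$. Its noise level is $V=\max_x\frac1n\mathbb E[\|\hat X\|^2\mid X=x]$. Averaging over $N$ independent users estimates the attribute means with average squared error at most $V/N$.

**Theorem VI.3.** *Let $0<\overline\varepsilon\le1$, and let $1\le C\le n$ be an integer. Among all mechanisms with TPL at most $\overline\varepsilon$ under every prior with $C_1\le C$, the least noise level is*

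$$\Theta\big(\min\{C^2,n\}/\overline\varepsilon^{\,2}\big).$$

*Randomized response with budget (6) attains it when $C\le\sqrt n$. Sampling one attribute attains it otherwise.*

The proof is in Appendix E.

## VII. Related Work

### A. CPL and Prior Knowledge

Our leakage notion is an instance of Pufferfish privacy [8] and Bayesian differential privacy [9]. The closest earlier theorem is that of Ghosh and Kleinberg [6], who also developed the analogy between private mechanisms and external fields. Their bound covers all differentially private mechanisms, whereas ours require separately perturbed attributes. Their hypothesis requires the dependence itself to be weak. Ours constrain only the product of dependence and budget, so they allow duplicated attributes and tables with zeros. They also give an exact formula for positively affiliated binary priors.

Song et al. [10] and Pierquin et al. [11] calibrate noise using transport distances or graphical structure. Bai et al. [12] study composition of repeated Pufferfish releases, which is a different question. We know of no earlier square-root composition theorem for arbitrary priors in terms of pairwise total variation distances.

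### B. Influences and Interpolation

Bounding pairwise influences under all conditionings is the idea behind spectral independence [13]. Its total variation form appears in [15]. Tracking a posterior as observations accumulate is the method of localization [16]. Chen and Eldan [16] and Jain et al. [17] pass from exact conditioning to external fields, obtaining $\ell_2$ and entropy estimates. Polyanskiy and Wu [18] compare noisy observations with randomly revealed coordinates to bound mutual information.

We borrow these viewpoints. Our additional step is a maximum principle over secret pairs, which yields pointwise and tail bounds for a single attribute without a lower bound on marginal probabilities.

## VIII. Conclusion

Conditional pairwise leakages control the leakage of a whole record. Their sum $\Lambda$ must be corrected to $\ln\frac1{1-\Lambda}$, and no dimension-free correction exists once $\Lambda\ge1$. With a small failure probability and small $\rho_1$, they compose in squares with the classical constant.

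**Limitations and Future Work -** The hypotheses concern every context, so in practice they must come from a model of the population. Section III-A and Proposition VI.1 show why unconditional tables cannot replace them. The constant $K$ from our proof is large, whereas Theorem IV.1 and (6) are fully explicit. We do not know whether the condition on $\rho_1$ is needed for binary attributes.

## Appendix A. Proof of Theorem IV.1

We use the following *envelope fact* here and in Appendix C. An attained maximum of differentiable functions with uniformly bounded derivatives is Lipschitz. At almost every point, its derivative equals that of every maximizing function, since their difference has a minimum there.

Constant attributes may be deleted. Fix an output $y$ of positive probability, and write

$$Q_j(y_j|a)=c_j(1+g_j(a)),\qquad0\le g_j\le t_j.$$

For a context $\tau$ and $s\in[0,1]$, put

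$$Z_s(\tau)=\mathbb E\Big[\prod_{j\text{ free in }\tau}(1+sg_j(X_j))\,\Big|\,\tau\Big].$$

Define

$$m_k(s)=\max_{(\tau,\tau')\in\Omega_k}\ln\frac{Z_s(\tau)}{Z_s(\tau')},\qquad m=\max_km_k.$$

Then $m_k\ge0$ and $m_k(0)=0$. The factors of the fixed attributes other than $X_k$ cancel in a likelihood ratio. Hence the loss at $y$ is at most $m_k(1)$ without $Y_k$, and at most $\varepsilon_k+m_k(1)$ with it.

Fix $s$ and a pair attaining $m_k(s)$. For free $j$ and $p_j(a)>0$, let $r_j(a)=Z_s(\tau,X_j=a)/Z_s(\tau)$. Define $r_j'(a)$ from $\tau'$ in the same way, and set undefined values to zero. Differentiating the product gives

$$\frac{d}{ds}\ln\frac{Z_s(\tau)}{Z_s(\tau')}=\sum_{j\text{ free}}\sum_ag_j(a)\big[p_j(a)r_j(a)-p_j'(a)r_j'(a)\big].\tag{7}$$

If $p_j(a)p_j'(a)>0$, then (S1) and maximality give $r_j(a)\le r_j'(a)$. So the bracket in (7) is at most $(p_j(a)-p_j'(a))_+\,r_j(a)$. This bound is immediate when either probability vanishes.

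Next,

$$Z_s(\tau)=\sum_ap_j(a)(1+sg_j(a))Z_s(\tau,X_j=a)\ge\min_{a:\,p_j(a)>0}Z_s(\tau,X_j=a).$$

By (S2), $r_j(a)\le e^{m(s)}$. Therefore, almost everywhere,

$$m_k'\le\Lambda_ke^m,\qquad m'\le\Lambda e^m.$$

The second inequality says $(e^{-m})'\ge-\Lambda$, so

$$e^{m(s)}\le\frac1{1-s\Lambda}\qquad\text{whenever }s\Lambda<1.\tag{8}$$

Substituting (8) into the first inequality and integrating proves the theorem. ∎

## Appendix B. Proof of Theorem IV.2

**Upper bounds.** For $\Lambda_0<1$, use Theorem IV.1. For $\Lambda_0>1$, use $\mathrm{CPL}_1\le n\varepsilon$. For $\Lambda_0=1$, note that $Z_s\le Z_1\le s^{-n}Z_s$. With $s=n/(n+1)$, (8) gives $m(1)\le\ln(n+1)+1$.

**Lower bounds.** Use the urn of Section III-B with $\kappa_0+1=Nt/\Lambda_0$, which is possible for large $N$. By (3), $\Lambda\le\Lambda_0$. The $r$-th term of (4) is

$$\Lambda_0^r\prod_{i<r}\frac{1-i/N}{1+i\Lambda_0/(Nt)}\ge\Lambda_0^re^{-cr^2/N}\qquad(r\le N/2),$$

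where $c=1+\Lambda_0/(2t)$.

If $\Lambda_0<1$, the sum has lower limit at least $1/(1-\Lambda_0)$. If $\Lambda_0=1$, its first $\lfloor\sqrt N\rfloor$ terms are each at least $e^{-c}$. If $\Lambda_0>1$, the term with $r$ a sufficiently small constant multiple of $N$ is exponentially large. ∎

## Appendix C. Proof of Theorem IV.3

Here $K$ denotes an absolute constant that may change between lines. Delete constant attributes, so that $\varepsilon_j^2\le\rho_2$ for all $j$. Both claims are trivial if $\rho_2>1$. We therefore assume $\varepsilon_j\le1$.

### 1) The Test Function

Fix $\lambda>0$ and $q\ge4$. On $[-1,\frac12]$, set

$$f(u)=1+(1+\lambda u/q)_+^q.$$

On $[\frac12,1]$, continue $f$ by its cubic Taylor polynomial at $\frac12$. For $i=0,1,2$:

- **(F1)** $f\ge1$, $f(0)=2$, and $f^{(i)}$ is nonnegative, nondecreasing and convex.
- **(F2)** $f^{(i)}\le\lambda^if$.
- **(F3)** $u^if^{(i)}(u)\le(2q)^if(u)$ for $u\ge0$.
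- **(F4)** $f^{(i)}\le384f(3/4)$.

Property (F1) holds because the first three derivatives are continuous, nonnegative and nondecreasing.

For (F2) and (F3) on $[-1,\frac12]$, put $b=(1+\lambda u/q)_+$. Then $f^{(i)}\le\lambda^ib^{q-i}$ for $i=1,2$. Also $b^{q-i}\le1+b^q$ and $\lambda u\le qb$. At $u=\frac12$, we have $f^{(l+1)}\le\min(\lambda,2q)f^{(l)}$ for $l=0,1,2$. Comparing Taylor coefficients extends these inequalities to $[\frac12,1]$.

Finally, $f^{(i)}(1)\le\sum_{l=0}^3f^{(l)}(1/2)\le384f(3/4)$, which gives (F4).

### 2) The Interpolation

For each $j$, fix an input $a_0$ and put $\nu=Q_j(\cdot|a_0)$. Write $Q_j(y|a)=\nu(y)(1+\gamma_y(a))$. Then

$$\sum_y\nu(y)\gamma_y(a)=0,\qquad e^{-\varepsilon_j}\le1+\gamma_y\le e^{\varepsilon_j},\qquad\operatorname{osc}\gamma_y\le t_j,$$

where $\operatorname{osc}$ is the maximum minus the minimum. At time $s\in[0,1]$, use the channel $\nu(y)(1+s\gamma_y(a))$. For Gaussian reports, use $sh_j(X_j)+\mathcal N(0,I)$.

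The *experiment* $(\omega,u_0)$ draws a sign $B$ with mean $u_0\in[-1,1]$. It draws $X$ given $\tau$ if $B=1$, and given $\tau'$ otherwise. It then generates the time-$s$ reports $Y$. Put

$$U=\mathbb E[B\mid Y],\qquad T_j=\sum_a\big(\mathbb E[(B-U)\mathbf 1_{X_j=a}\mid Y]\big)_+.$$

The expectations in this sum add to zero. Hence, for every real function $h$,

$$\big|\mathbb E[(B-U)h(X_j)\mid Y]\big|\le T_j\operatorname{osc}h.\tag{9}$$

**Lemma C.1.** *In every experiment,*

$$0\le\frac d{ds}\mathbb Ef(U)\le s\sum_j(1+K\varepsilon_j)\varepsilon_j^2\,\mathbb E[f''(U)T_j^2].$$

*Proof.* We differentiate in the parameter of channel $j$ and then sum over $j$. Let $\mathbb E'$ denote expectation given the other reports. Abbreviate $\gamma_y=\gamma_y(X_j)$, and put

$$N_y=\mathbb E'[1+s\gamma_y],\qquad N_yU_y=\mathbb E'[B(1+s\gamma_y)],\qquad\bar U=\mathbb E'B.$$

Then $\Phi:=\mathbb E'f(U)=\sum_y\nu(y)N_yf(U_y)$, and

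$$s\,\partial_s\big(N_yf(U_y)\big)=(N_y-1)f(U_y)+f'(U_y)(U_y-\bar U).$$

Since $\sum_y\nu(y)N_y=1$ and $\sum_y\nu(y)N_yU_y=\bar U$,

$$s\,\partial_s\Phi=\sum_{y,y'}\nu(y)\nu(y')N_{y'}\big[f(U_{y'})-f(U_y)-f'(U_y)(U_{y'}-U_y)\big].$$

The brackets are nonnegative. Bound $N_{y'}$ by $e^{\varepsilon_j}$ and symmetrize in $y,y'$. Convexity of $f''$ gives $\frac{f'(u)-f'(v)}{u-v}\le\frac{f''(u)+f''(v)}2$, so

$$s\,\partial_s\Phi\le\frac{e^{\varepsilon_j}}2\sum_{y,y'}\nu(y)\nu(y')f''(U_y)(U_{y'}-U_y)^2.\tag{10}$$

Fix $y$, and put $b_{y'}=\mathbb E'[(B-U_y)\gamma_{y'}]$. Then

$$U_{y'}-U_y=\frac{s(b_{y'}-b_y)}{N_{y'}},\qquad\sum_{y'}\nu(y')b_{y'}=0.$$

Consequently, $\sum_{y'}\nu(y')(U_{y'}-U_y)^2\le2s^2e^{2\varepsilon_j}\max_{y'}b_{y'}^2$. By Bayes' rule, at $Y_j=y$,

$$b_{y'}=N_y\,\mathbb E\Big[(B-U)\frac{\gamma_{y'}}{1+s\gamma_y}\,\Big|\,Y\Big].$$

The fraction has oscillation at most $t_j+2e^{\varepsilon_j}t_j^2$. By (9), $|b_{y'}|\le(1+K\varepsilon_j)\varepsilon_jT_j$. Substitute into (10), use $N_y\ge e^{-\varepsilon_j}$, and average over the other reports.

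For Gaussian reports, $Y$ is equivalent to observing a Brownian motion with drift $(h_j(X_j))_j$ until time $s^2$. By the filtering equation [19], $U$ is a continuous martingale whose quadratic variation grows at rate $\sum_j\|\mathbb E[(B-U)h_j(X_j)\mid Y]\|^2$. By (9), this rate is at most $\sum_j\varepsilon_j^2T_j^2$. Itô's formula gives the claim. ∎

### 3) The Maximizing Experiment

Define

$$M(s)=\max_{\omega\in\Omega,\ |u_0|\le1}\frac{\mathbb Ef(U)}{f(u_0)}.$$

Then $M(0)=1$, and $M\ge1$ by Jensen's inequality.

**Lemma C.2.** *Fix $s$ and an experiment attaining $M=M(s)$. Put $F=\mathbb Ef(U)=Mf(u_0)$. For every $j$ and $0<\theta\le1$,*

$$\mathbb E[f''(U)T_j^2]\le F\Big[(1+\theta)\frac{\lambda^2\phi_j^2}4+\frac K\theta\big(q^2\phi_j^2+q\phi_j\big)\Big].\tag{11}$$

*If $q=\lambda$, then also*

$$\mathbb E[f''(U)T_j^2]\le K\lambda^2\chi_jF.\tag{12}$$

*Proof.* Drop the index $j$ from $p,p',\phi,\chi,T$. Put $w=(1+u_0)/2$ and $w'=1-w$. The law of $Y$ is $S=wP+w'P'$. Let $P_a$ be its law given $(\tau,X_j=a)$, and let $P_a'$ be its law given $(\tau',X_j=a)$.

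**Step 1: Change of measure.** Let $R$ be any mixture of the $P_a$, and put $d=|R-P|/(R+P)$. We claim that

$$\sum_y(R+P)f(d)\le8M\le8F.\tag{13}$$

First let $(R,P)$ instead be the two output laws of any secret pair. Apply the definition of $M$ with $u_0=0$ to both orders of that pair. Since $f(|u|)\le f(u)+f(-u)$, this gives the bound $8M$. The bound also holds for identical laws. By (S2), it therefore holds for every pair $(P_a,P_{a'})$. The left side of (13) is jointly convex in $(R,P)$, because $f(|u|)$ is convex. This proves (13).

It follows that

$$\sum_yw(R+P)\,d^if^{(i)}(U)\le Kq^iF\qquad(i=0,1,2).\tag{14}$$

Indeed, where $d>3/4$, (F4) gives $f^{(i)}(U)\le384f(d)$. Elsewhere, $w(R+P)\le8wP\le8S$. There, monotonicity and (F3) at $\max(d,U)$ give $d^if^{(i)}(U)\le(2q)^i(f(d)+f(U))$. Sum these bounds and use (13). The same estimates hold for $w'$, $P'$ and mixtures of the $P_a'$.

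**Step 2: Revealing the common part of $X_j$.** Choose nonnegative vectors $c\le p$ and $c'\le p'$ with the same support. Put $\xi=1-\sum_ac_a$ and $\xi'=1-\sum_ac_a'$.

Define a label $J$ using fresh randomness. If $B=1$ and $X_j=a$, let $J=a$ with probability $c_a/p_a$, and let $J=*$ otherwise. If $B=-1$, use $c'_a/p_a'$. Put

$$\widetilde U=\mathbb E[B\mid Y,J],\qquad\Delta=\widetilde U-U,\qquad D_\pm=\mathbb E[(B-U)_\pm\mathbf 1_{J=*}\mid Y].$$

Splitting each event $\{X_j=a\}$ according to $J$ gives

$$T\le D_++\mathbb E[\Delta_+\mathbf 1_{J\ne*}\mid Y].\tag{15}$$

**Step 3: The event $J=*$.** Define mixtures $R,R'$ by

$$\xi R=\sum_a(p_a-c_a)P_a,\qquad\xi'R'=\sum_a(p'_a-c'_a)P'_a.$$

Take $R=P$ if $\xi=0$, and likewise for $R'$. Put $v=(1-U^2)/2\le\frac12$. Bayes' rule gives

$$Sv=(1-U)wP=(1+U)w'P',\qquad D_+=\frac{v\xi R}P,\qquad D_-=\frac{v\xi'R'}{P'}.$$

Let $e_+=|D_+-v\xi|$ and $e_-=|D_--v\xi'|$. Then $Se_+\le2\xi w(R+P)d$, and the analogous bound holds for $e_-$. By (14),

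$$\mathbb E[f(U)\mathbf 1_{J=*}]+\mathbb E[f'(U)(e_++e_-)]\le Kq(\xi+\xi')F.\tag{16}$$

Where $d\le3/4$, we have $e_+\le4\xi d$, so $Se_+^2\le8\xi^2w(R+P)d^2$. Elsewhere we use $e_+\le\frac12$, which follows from $\xi R\le P$, to get $Se_+^2\le\xi(R+P)$. Apply (14) on the first set, and (F4) with (13) on the second:

$$\mathbb E[f''(U)e_+^2]\le K(q^2\xi^2+\xi)F.\tag{17}$$

**Step 4: Maximality.** Let $V_a=\mathbb E[B\mid J=a]$ for $a\ne*$. By (S1), conditioning on $J=a$ produces another experiment, with prior mean $V_a$. Hence

$$\mathbb E[f(\widetilde U)\mid J=a]\le Mf(V_a).$$

Since $f''$ is nonnegative and nondecreasing,

$$f(\widetilde U)\ge f(U)+f'(U)\Delta+\tfrac12f''(U)\Delta_+^2.$$

Integrate this over $\{J\ne*\}$, using $\mathbb E[\Delta\mathbf 1_{J\neq*}\mid Y]=D_--D_+$. With

$$\Gamma=\mathbb E[f''(U)\Delta_+^2\mathbf 1_{J\ne*}],\qquad G=M\,\mathbb E[f(V_J)\mathbf 1_{J\ne*}]-F,$$

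we obtain

$$\tfrac12\Gamma\le G+\mathbb E[f(U)\mathbf 1_{J=*}]+\mathbb E[f'(U)(D_+-D_-)].$$

Now $D_+-D_-\le|\xi-\xi'|+e_++e_-$. By (F2) and (16),

$$\Gamma\le2G+K\big(q(\xi+\xi')+\lambda|\xi-\xi'|\big)F.\tag{18}$$

Insert $D_+\le\xi/2+e_+$ into (15). Use $(x+y)^2\le(1+\theta)x^2+2y^2/\theta$, conditional Jensen, and (F2). This gives

$$\mathbb E[f''(U)T^2]\le(1+\theta)\frac{\lambda^2\xi^2}4F+\frac4\theta\big(\mathbb E[f''(U)e_+^2]+\Gamma\big).\tag{19}$$

**Step 5: Proof of (11).** Take $c=c'=\min(p,p')$. Then $\xi=\xi'=\phi$ and $V_a=u_0$, so $G\le0$. Combine (17)–(19).

**Step 6: Proof of (12).** Call $a$ *balanced* if $|p_a-p_a'|\le(p_a+p_a')/\lambda$. For balanced letters, take $c_a=p_a$ and $c_a'=p_a'$. For the others, take $c_a=c_a'=\min(p_a,p_a')$. The supports agree because $\lambda=q>1$. We have

$$\xi^2\le\phi^2\le\chi,\qquad\xi+\xi'=\sum_{a\text{ unbalanced}}|p_a-p_a'|\le2\lambda\chi.\tag{20}$$

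Moreover,

$$V_a-u_0=\frac{2ww'(c_a-c_a')}{wc_a+w'c_a'},\qquad\Pr(J=a)=wc_a+w'c_a'\ge ww'(c_a+c_a').$$

These identities give

$$|V_a-u_0|\le\frac2\lambda,\qquad\big|\mathbb E[(V_J-u_0)\mathbf 1_{J\ne*}]\big|\le\lambda\chi,\qquad\mathbb E[(V_J-u_0)^2\mathbf 1_{J\ne*}]\le2\chi.$$

By (F2), $f''\le e^2\lambda^2f(u_0)$ within distance $2/\lambda$ of $u_0$. Taylor's theorem then yields $G\le(1+e^2)\lambda^2\chi F$. Combine this with (17)–(20), taking $\theta=1$. ∎

### 4) From the Maximum to the Tail

Take $s=1$, $u_0=0$ and any secret pair. Then $U=\tanh(\ell_\omega/2)$ and $P\le2S$. For $0<z\le1$, put $u=\tanh(z/2)\le\frac12$. Markov's inequality and $\ln(1+x)\ge x-x^2/2$ give

$$P(\ell_\omega>z)\le\frac{4M(1)}{f(u)}\le4\exp\Big(\ln M(1)-\lambda u+\frac{\lambda^2u^2}{2q}\Big).\tag{21}$$

**Part (a).** Put $\theta=\rho_1^{1/3}+\sqrt z$. The claim is trivial if $\theta>1$. Otherwise $z\le1$ and $\varepsilon_j\le\sqrt{\rho_1}\le\theta$. Lemma C.1, (11) and the envelope fact bound $M'/M$. Integrating with $\int_0^1s\,ds=\frac12$ gives

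$$\ln M(1)\le(1+K\theta)\frac{\lambda^2\rho_2}8+\frac K\theta(q^2\rho_2+q\rho_1).$$

Put $A=2u^2/\rho_2$. We claim that $P(\ell_\omega>z)\le4e^{-A(1-K\theta)}$. This is trivial if $A<1$. Otherwise choose $\lambda=4u/\rho_2$ and $q=4A/\theta\ge4$. Then

$$\frac{\lambda^2\rho_2}8=A,\qquad\lambda u=2A,\qquad\frac{\lambda^2u^2}{2q}=\frac{\theta A}2.$$

Since $4u^2\le z^2\le\theta^4$ and $\rho_1\le\theta^3$,

$$\frac{q^2\rho_2}\theta=\frac{32Au^2}{\theta^3}\le8\theta A,\qquad\frac{q\rho_1}\theta\le4\theta A.$$

So (21) proves the claim. Finally, $x-x^3/3\le\tanh x\le x$ gives

$$(1-\theta)\frac{z^2}{2\rho_2}\le A\le\frac{z^2}{2\rho_2},$$

and part (a) follows.

**Part (b).** For $q=\lambda\ge4$, Lemma C.1 and (12) give $\ln M(1)\le K_1\lambda^2\rho_\chi$ with an absolute constant $K_1$. Choose $\lambda=u/(4K_1\rho_\chi)$. If $\lambda\ge4$, then (21) gives

$$P(\ell_\omega>z)\le4e^{-\lambda u/2}=4\exp\Big(-\frac{u^2}{8K_1\rho_\chi}\Big).$$

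If $\lambda<4$, the right side exceeds one. Since $u\ge z/3$, part (b) follows. ∎

## Appendix D. Proof of Proposition VI.2

Let $m\ge8$ and $h=m^{-1/3}$, and let $W$ be uniform on $[0,1]$. Given $W$, draw independently:

- a bit $X_0\sim\mathrm{Bernoulli}(W/2)$;
- bits $H_1,\dots,H_{2m}\sim\mathrm{Bernoulli}(hW)$;
- $m$ pairs of signs $(V_{2i-1},V_{2i})$, where the first sign is uniform and its partner equals it with probability $W/2$.

The attributes are $X_0$ and $X_j=(V_j,H_j)$ for $1\le j\le2m$. Each $V_j$ is reported by randomized response with $\varepsilon=m^{-1/5}$. The report of $X_0$ is constant.

**The sum of squares is small.** Suppose that $s_0$ revealed bits $H_j$ equal zero and $s_1$ equal one. Put $s=s_0+s_1$. The posterior density of $W$ has the form

$$\pi(w)\propto w^i(1-w/2)^l(1-hw)^{s_0},\qquad i\ge s_1.$$

Let $\bar w$ and $\sigma^2$ be its mean and variance. Then

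$$0\le\int_0^1\big(w(w-\bar w)\pi(w)\big)'dw=\bar w-\operatorname{Cov}\Big(W,\frac{lW}{2-W}+\frac{s_0hW}{1-hW}\Big)\le\bar w-s_0h\sigma^2.$$

The Brascamp–Lieb inequality [20] states that $\sigma^2\le\mathbb E[1/(-\ln\pi)''(W)]$ when $(-\ln\pi)''>0$. For $s_1>0$, it gives $\sigma^2\le\mathbb EW^2/i\le\bar w/s_1$. Also $\sigma^2\le\bar w$. Hence

$$\sigma^2/\bar w\le d_s:=\min\{1,2/(hs)\}.$$

Revealing one more bit of success probability $cW$, with $c\le\frac12$, moves the mean by $\sigma^2/\bar w$ or by $c\sigma^2/(1-c\bar w)$. Both are at most $d_s$.

Consider a secret pair at $k$ whose common part fixes $s$ of $X_1,\dots,X_{2m}$. Revealing $X_k$ adds at most two such bits. The two posterior means of $W$ therefore differ by at most $4d_s$.

Set aside $X_0$, $X_k$ and the partner of $X_k$. Any other free sign $V_j$ is uniform under both contexts unless its partner is fixed. At most $s$ free signs have a fixed partner, and the two laws of each differ by at most $2d_s$ in total variation. Including $H_j$ adds at most $2h$. Thus

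$$\sum_j\phi_j^2\le3+16mh^2+8sd_s^2\le3+32m^{1/3},$$

and $\rho_2=O(m^{-1/15})$.

**Privacy fails.** Given $W$ and $X_0$, the products $Y_{2i-1}Y_{2i}$ are independent signs with mean $(W-1)\tanh^2(\varepsilon/2)$. Since $m\varepsilon^4\to\infty$, their average gives a consistent estimator $\hat W$ of $W$.

Put $x=e^{-z}/2$. The probability of $\{\hat W<x\}$ tends to $x^2$ given $X_0=1$. Given $X_0=0$, it tends to $\frac43(x-x^2/4)\ge x$. Finally, $x-e^zx^2=e^{-z}/4>e^{-z}/8$. ∎

## Appendix E. Proof of Theorem VI.3

**Upper bound.** Debiased randomized response with budget (6) has $V=\coth^2(\varepsilon/2)=O(C^2/\overline\varepsilon^{\,2})$. Reporting one uniformly chosen attribute with budget $\overline\varepsilon$ is private under every prior. After debiasing, it has $V=n\coth^2(\overline\varepsilon/2)$.

**Lower bound.** The uniform prior on two records at Hamming distance at most $C$ has $C_1\le C$. So the output laws of any two such records are within a factor $e^{\overline\varepsilon}$.

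Let $X$ have the uniform law $\mu$ on the cube. Fix an output, and write the posterior as $\pi=e^\psi\mu$. Chaining the preceding bound gives

$$|\psi(x)-\psi(x')|\le\overline\varepsilon\,(1+d_H(x,x')/C).$$

The function $\psi_0(x)=\min_{x'}\{\psi(x')+\overline\varepsilon\, d_H(x,x')/C\}$ is therefore $(\overline\varepsilon/C)$-Lipschitz, and $0\le\psi-\psi_0\le\overline\varepsilon$. Let $\pi_0\propto e^{\psi_0}\mu$. The log-likelihood ratio of $\pi$ and $\pi_0$ has range at most $\overline\varepsilon$, so $\mathrm{KL}(\pi\|\pi_0)\le\overline\varepsilon^{\,2}/8$.

Put $D=\mathrm{KL}(\pi\|\mu)$. Marton's inequality [21] states that the Hamming transport distance between $\pi$ and the product measure $\mu$ is at most $\sqrt{nD/2}$. With Jensen's inequality, this gives

$$D\le\mathrm{KL}(\pi\|\pi_0)+\mathbb E_\pi\psi_0-\mathbb E_\mu\psi_0\le\frac{\overline\varepsilon^{\,2}}8+\frac{\overline\varepsilon}C\sqrt{\frac{nD}2}.$$

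Hence $2D\le\overline\varepsilon^{\,2}(\frac12+n/C^2)$. Coordinatewise Pinsker and superadditivity of relative entropy give $\|\mathbb E_\pi X\|^2\le2D$. By unbiasedness and Cauchy–Schwarz,

$$n^2=\big(\mathbb E\langle\hat X,\mathbb E[X\mid\hat X]\rangle\big)^2\le nV\,\overline\varepsilon^{\,2}\Big(\frac12+\frac n{C^2}\Big).$$

Therefore $V\ge\frac23\min\{C^2,n\}/\overline\varepsilon^{\,2}$. ∎
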